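# Ambiguous partially observable Markov decision processes: The exact worst-case reward loss

Claude

*Autonomous unpublished manuscript*

**Abstract**

In an Ambiguous Partially Observable Markov Decision Process (APOMDP), the state is hidden and the decision maker knows only a finite cloud of models that contains the true one. Saghafian (2018) bounded the reward loss of the α-maximin policy, per unit of model error, by a quantity of order $(1-\beta)^{-3}$, where $\beta$ is the discount factor. We determine the worst-case loss exactly. The worst case is taken over all finite APOMDPs with rewards in $[0,1]$ whose models are, in one step, no easier to distinguish than the two hypotheses of a given finite symmetric experiment. When beliefs are updated under the true model, the answer is the value of a linear program. This holds for every horizon, every pessimism level, and every invariant biseparable criterion.

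For total variation errors, we obtain the α-maximin loss in closed form. For small relative errors, the infinite-horizon loss per unit of error has order $(1-\beta)^{-3/2}$ under maximin and $(1-\beta)^{-2}$ under every other criterion in the class. We also give an updating rule that does not require the true model. We determine its exact worst-case loss over finite clouds, show that it restores the exponent $3/2$ for every α, and prove that no deterministic implementation of the α-maximin policy has a better guarantee.

*JEL classification:* C61; D81; D83

*Keywords:* POMDP; Model ambiguity; α-maximin; Performance guarantee; Comparison of experiments

## 1. Introduction

A decision maker (DM) who controls a hidden state rarely knows the probabilities that govern it. The APOMDP framework of Saghafian (2018) lets him work with a cloud of candidate models. In each period he places weight $\alpha$ on the worst continuation value in the cloud and weight $1-\alpha$ on the best one. The resulting policy is denoted by $H^\alpha$. Its *reward loss* is the amount by which it falls short, in the true model, of that model's optimal policy.

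The main performance guarantee of Saghafian (2018, Theorem 2) concerns problems with $n$ states, $k$ observations, and rewards bounded in absolute value by $\bar g$. Suppose the joint transition and observation probabilities of any two models differ by at most $\epsilon$ in each entry. The theorem states that the loss over $t$ periods is at most

$$
\frac{3\bar\xi\,\beta(3-\beta)(1-\beta^t)\,\bar g}{(1-\beta)^3},\qquad \bar\xi=\min\Big\{kn\epsilon,\ \frac{3(1-\beta)}{3-\beta}\Big\}. \tag{1}
$$

This bound does not reveal how large the loss can actually be. Since it does not depend on $\alpha$, it also cannot guide the choice of a pessimism level.

We replace (1) with the exact supremum of the loss over finite APOMDPs (Theorem 1). The size of the cloud is measured by comparison with a binary statistical experiment, which covers both absolute and relative errors. For example, let rewards lie in $[0,1]$ and let the models be within total variation distance $\delta$ of each other in one step. With beliefs updated under the true model, the worst-case infinite-horizon loss of $H^\alpha$ equals

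$$
\frac1{1-\beta}\min\left\{1,\ \frac{\alpha\beta\delta}{1-\beta+\alpha\beta\delta}+(1-\alpha)\beta\min\Big\{\frac{\delta}{1-\beta},\ \frac1{1-\alpha\beta}\Big\}\right\}. \tag{2}
$$

Theorem 2 also covers every finite horizon. Under the assumptions of (1), the resulting guarantee is never more than $(1-\beta)/2$ times (1).

Formula (2) treats pessimism and optimism differently. The cost of pessimism is limited by how well the models can be distinguished over the whole horizon. The cost of optimism is not, because an optimist can pay in every period for the same hoped-for improvement. Under small relative errors, this difference changes the horizon exponent from $3/2$ at $\alpha=1$ to $2$ at every $\alpha<1$ (Theorem 3).

A DM who faces ambiguity cannot actually update his beliefs under the true model. We therefore study a DM who acts according to $H^\alpha$ and updates under the currently most favorable model. We find his exact worst-case loss over finite clouds and show that no deterministic implementation of $H^\alpha$ improves on it (Theorem 4). Under small relative errors, his exponent is $3/2$ for every $\alpha$. Thus, access to the correct posterior can worsen an optimist's guarantee by an unbounded factor.

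Finally, we compare all invariant biseparable criteria under total variation errors and true-model updating. The α-maximin criteria are exactly those that match the best deterministic guarantee to first order in $\delta$. For $0<\delta<1$ and at least three periods, maximin alone matches it exactly.

Section 2 discusses related work, and Section 3 sets up the model. Section 4 derives the exact guarantee. Section 5 removes the need for the true model, Section 6 compares criteria, and Section 7 concludes. The proofs are in Appendix A.

## 2. Literature review

The closest work is Saghafian (2018), from which we take the model, the policy, and the measure of loss. Itoh and Nakamura (2007) earlier bounded reward losses for POMDPs with imprecise parameters under a different solution concept. Maximin formulations are studied by Osogami (2015), Nakao et al. (2021), and Bovy et al. (2024). Caduri Kalif and Indelman (2026) give approximation bounds of order $(1-\beta)^{-2}$ for robust POMDP values and emphasize the difficulty of updating beliefs without the true model.

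A second stream concerns policies designed for one incorrect model. For fully observed problems, it includes the simulation lemma of Kearns and Singh (2002) and the loss bounds of Mastin and Jaillet (2012). Lobel and Parr (2024) find the exact worst-case error in evaluating a fixed policy, which is the function $\Phi_t$ used below. For POMDPs, Kara and Yüksel (2020) obtain loss bounds of order $\delta(1-\beta)^{-2}$. Demirci et al. (2025) treat errors in both kernels and distinguish updating under the true model from updating under the incorrect one.

The quadratic order is therefore known for related problems, and the exponent $3/2$ is familiar from variance arguments for fully observed problems (Azar et al., 2013). Our contributions are the exact losses of recursive ambiguity criteria with hidden states, and the separations between criteria and between updating rules that follow from them.

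Our measure of tightness uses the garbling order of Blackwell (1953). The idea of dominating an adaptive process by independent copies of one binary experiment comes from differential privacy (Kairouz et al., 2015; Dong et al., 2022). The mixture experiments below parallel amplification by subsampling (Balle et al., 2018). Invariant biseparable criteria are developed by Ghirardato et al. (2004), and our linearization lemma is related to their dual-self representation (Chandrasekher et al., 2022). Planning under the most favorable model is a standard device in reinforcement learning (Jaksch et al., 2010). For an axiomatic characterization of the Hurwicz criterion, see Milnor (1954).

## 3. The APOMDP framework

There are $n$ states, $k$ observations, and finitely many actions. The cloud is indexed by a finite set $\mathscr M$ with $|\mathscr M|\ge2$, and different indices may carry the same probabilities. Under model $m$ and action $a$, the state moves from $i$ to $j$ and observation $o$ is received with probability

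$$
K_m^a(j,o\mid i)=p^a_{ij}(m)\,r^a_{jo}(m).
$$

For fixed $o$, we denote this $n\times n$ matrix by $K_m^{a,o}$.

The reward vectors satisfy $g^a\in[0,1]^n$. Rewards in an interval of length $\Delta$ multiply all losses by $\Delta$. As in Saghafian (2018, Section 5), there is no terminal reward. We let $\beta\in(0,1)$ and $t\in\{1,2,\dots\}\cup\{\infty\}$, with $\infty-s=\infty$, and define

$$
B_t=\sum_{0\le s<t}\beta^s,\qquad C_t=\sum_{0\le s<t}s\beta^s=\sum_{1\le s<t}\beta^sB_{t-s}.
$$

**Definition 1** *(Criterion).* An invariant biseparable criterion, or simply a criterion, is a nondecreasing map $I:\mathbb R^{\mathscr M}\to\mathbb R$ such that $I(ch+d\mathbf 1)=cI(h)+d$ for all $c\ge0$ and $d\in\mathbb R$. The α-maximin criterion is $I(h)=\alpha\min h+(1-\alpha)\max h$, where $\alpha\in[0,1]$.

Other examples are weighted averages, quantiles, and Choquet integrals. Every criterion satisfies $I(h)-I(h')\le\max_m(h_m-h'_m)$.

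Beliefs are row vectors. We extend functions of beliefs to $\mathbb R_+^n$ by positive homogeneity and write $|x|=\sum_ix_i$. With $V_0=0$, the Bellman equation is

$$
V_t(x)=\max_a\big\{xg^a+\beta I\big(h_{t-1}(x,a,\cdot)\big)\big\},\qquad h_t(x,a,m)=\sum_oV_t(xK_m^{a,o}). \tag{3}
$$

We call the expression in braces the *utility* of action $a$. The Bellman operator is a contraction, so $V_t$ converges to its bounded fixed point $V_\infty$. Also, $0\le V_t(x)\le B_t|x|$. An $H^I$ policy selects a maximizer in (3), with any rule for ties. For the α-maximin criterion, this is $H^\alpha$.

Let $V_t^m(\pi)$ be the optimal value of the POMDP with model $m$ and prior $\pi$. Let $V_t^{m,H^I}(\pi)$ be the value of $H^I$ in that POMDP, so that beliefs are updated under $m$. The quantity bounded by (1) is $V_t^m(\pi)-V_t^{m,H^\alpha}(\pi)$.

The worst-case loss will depend on $I$ through only two numbers. With $e_m$ the $m$th unit vector, the *pessimism* and *optimism weights* at $m$ are

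$$
\gamma_m=1-I(e_m),\qquad \omega_m=I(\mathbf 1-e_m).
$$

Both lie in $[0,1]$. For α-maximin, $\gamma_m=\alpha$ and $\omega_m=1-\alpha$. Lowering all coordinates other than $h_m$ to $\min h$, or raising them to $\max h$, gives

$$
(1-\gamma_m)h_m+\gamma_m\min h\ \le\ I(h)\ \le\ (1-\omega_m)h_m+\omega_m\max h. \tag{4}
$$

Suppose those other coordinates share a common value. Then the left inequality is an equality if that value is at most $h_m$, and the right one is an equality if it is at least $h_m$.

We next measure the size of the cloud. A *symmetric experiment* $\mathcal E=(\mu,\nu)$ is a pair of distributions on a finite alphabet $Y$ such that $\nu(y)=\mu(y^*)$ for some involution $y\mapsto y^*$.

**Definition 2** *($\mathcal E$-tightness).* An APOMDP is $\mathcal E$-tight if, for all $m,m',a,i$, there are distributions $\Lambda_i(\cdot\mid y)$ on state-observation pairs such that

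$$
K_m^a(\cdot\mid i)=\sum_y\mu(y)\Lambda_i(\cdot\mid y),\qquad K_{m'}^a(\cdot\mid i)=\sum_y\nu(y)\Lambda_i(\cdot\mid y).
$$

We call $\Lambda$ a garbling for $(m,m')$ under $a$.

Let $d(\cdot,\cdot)$ denote total variation distance, that is, half the $\mathcal L_1$ distance.

**Lemma 1** *(Absolute and relative errors).* *Let $K=K_m^a(\cdot\mid i)$ and $K'=K_{m'}^a(\cdot\mid i)$ range over all $m,m',a,i$, and let $y^*=-y$.*

*(i) For $0<\delta\le1$, define $\mathcal E^{\rm abs}_\delta$ on $\{-1,0,1\}$ by $\mu(1)=\delta$ and $\mu(0)=1-\delta$. An APOMDP is $\mathcal E^{\rm abs}_\delta$-tight if, and only if, $d(K,K')\le\delta$ for all such pairs.*

*(ii) For $0<\eta<1$, define $\mathcal E^{\rm rel}_\eta$ on $\{-1,1\}$ by $\mu(y)=(1+\eta y)/2$. An APOMDP is $\mathcal E^{\rm rel}_\eta$-tight if, and only if, $|K-K'|\le\eta(K+K')$ entrywise for all such pairs.*

The entrywise condition behind (1), called $\epsilon$-tightness, implies (i) with $\delta=\min\{1,kn\epsilon/2\}$. If the models also have the same zero entries, and all other entries are at least $\rho>\epsilon/2$, it implies (ii) with $\eta=\epsilon/(2\rho)$.

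## 4. The exact performance guarantee

### 4.1. General experiments

For $\theta\in[0,1]$, let $\mu_\theta=(1-\theta)\mu+\theta\nu$, and let $\mu_\theta^s$ be its $s$-fold product. We write $\mu[f]$ for the expectation of $f$ under $\mu$. A *schedule* is a sequence $\phi=(\phi_s)_{0\le s<t}$ of functions $\phi_s:Y^s\to[0,1]$, where $\phi_0$ is a number. Define

$$
N_\theta(\phi)=\sum_{s<t}\beta^s\mu_\theta^s[\phi_s],\qquad \Theta_t(\theta)=\max_\phi\{N_0(\phi)-N_\theta(\phi)\}=\sum_{s<t}\beta^sd(\mu^s,\mu_\theta^s).
$$

We first limit how far the APOMDP value can fall below the informed value.

**Lemma 2** *(Effect of pessimism).* *In an $\mathcal E$-tight APOMDP, for every $m$ and $\pi$ there is a schedule $\phi$ with $N_0(\phi)\ge V_t^m(\pi)$ and $N_{\gamma_m}(\phi)\le V_t(\pi)$.*

The function $V_t$ need not be convex. The following substitute for a supporting hyperplane lets us control the effect of optimism.

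**Lemma 3** *(Two-point linearization).* *For all $0\le\tau\le\infty$ and $x,x'\in\mathbb R_+^n$, there is $u\in[0,B_\tau]^n$ with $xu\le V_\tau(x)$ and $x'u\ge V_\tau(x')$.*

**Lemma 4** *(Effect of optimism).* *In an $\mathcal E$-tight APOMDP, for all $m,\pi,a$ and $0\le\tau\le\infty$, there is $\psi:Y\to[0,B_\tau]$ with*

$$
\mu[\psi]=h_\tau(\pi,a,m),\qquad \mu_{\omega_m}[\psi]\ge I\big(h_\tau(\pi,a,\cdot)\big).
$$

These lemmas lead to a linear program. Its variables are a schedule $\phi$ and, for $0\le s<t$, numbers $c_s\in[0,1]$ and functions $\psi_{s+1}:Y\to[0,B_{t-s-1}]$:

$$
\begin{aligned}
L_t(\mathcal E;\gamma,\omega)=\max\quad & N_0(\phi)-\sum_{s<t}\beta^sc_s\\
\text{s.t.}\quad & N_\gamma(\phi)\le c_0+\beta\mu_\omega[\psi_1],\\
& \mu[\psi_s]\le c_s+\beta\mu_\omega[\psi_{s+1}]\qquad(1\le s<t).
\end{aligned} \tag{5}
$$

The zero point is feasible, and the maximum is attained by compactness in the product topology. Our main result is that (5) is the exact worst-case loss.

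**Theorem 1** *(Exact max reward loss).* *Fix $\beta$, $t$, a symmetric experiment $\mathcal E$, an index set $\mathscr M$, a criterion $I$, and a true index $m\in\mathscr M$.*

*(i) For every $\mathcal E$-tight APOMDP, every prior $\pi$, and every rule for ties,*

$$
V_t^m(\pi)-V_t^{m,H^I}(\pi)\le L_t(\mathcal E;\gamma_m,\omega_m).
$$

*(ii) There are finite $\mathcal E$-tight APOMDPs, with two actions and one observation, whose losses from a suitable prior come arbitrarily close to this bound under every rule for ties.*

The number of states in (ii) is not fixed in advance. Summing the constraints of (5) gives a simpler upper bound.

**Corollary 1** *(Two sources of loss).* *For all $\gamma,\omega\in[0,1]$,*

$$
L_t(\mathcal E;\gamma,\omega)\le\Theta_t(\gamma)+\omega\,d(\mu,\nu)\,C_t .
$$

### 4.2. Absolute errors

For total variation errors, (5) can be solved explicitly. Let

$$
\Phi_t(z)=\sum_{s<t}\beta^s\big(1-(1-z)^s\big),\qquad G_\tau(v)=\beta\big[(1-\omega)v+\omega\min\{v+\delta B_\tau,\ B_\tau\}\big].
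$$

Set $\Psi_0=0$ and $\Psi_{\tau+1}=G_\tau(\Psi_\tau)$. The maps $G_\tau$ are nondecreasing $\beta$-contractions that converge uniformly to $G_\infty$. Hence $\Psi_\tau$ converges to the fixed point of $G_\infty$, which is

$$
\Psi_\infty=\frac{\omega\beta}{1-\beta}\min\Big\{\frac\delta{1-\beta},\ \frac1{1-\beta+\omega\beta}\Big\}.
$$

**Theorem 2** *(Exact loss under absolute errors).* *If $\gamma,\omega\in[0,1]$ and $\gamma+\omega\ge1$, then*

$$
L_t(\mathcal E^{\rm abs}_\delta;\gamma,\omega)=\min\{B_t,\ \Phi_t(\gamma\delta)+\Psi_t\}.
$$

*In particular, this holds for every α-maximin criterion, and gives (2) when $t=\infty$.*

**Corollary 2** *(Guarantee under $\epsilon$-tightness).* *Consider an $\epsilon$-tight APOMDP with $\epsilon>0$ and rewards in $[-\bar g,\bar g]$, and let $\delta=\min\{1,kn\epsilon/2\}$. The loss of $H^\alpha$ is at most*

$$
2\bar g\,L_t(\mathcal E^{\rm abs}_\delta;\alpha,1-\alpha)\ \le\ \frac{kn\epsilon\,\beta(1-\beta^t)\,\bar g}{(1-\beta)^2}. \tag{6}
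$$

*The left side is at most $(1-\beta)/2$ times (1). For $t=\infty$, $\alpha=0$, every even $n$, every $k$, and all sufficiently small $\epsilon$, the right side is the exact supremum of the loss.*

### 4.3. Relative errors

Under relative errors, the two terms of Corollary 1 grow at different rates. Define

$$
A(\beta)=\frac{\beta}{\sqrt{1+\beta}\,(1-\beta)^{3/2}}.
$$

**Theorem 3** *(Two horizon exponents).* *Let $\gamma,\omega\in[0,1]$ and $0<\eta<1$, and write $L_t=L_t(\mathcal E^{\rm rel}_\eta;\gamma,\omega)$.*

*(i) For every $t$,*

$$
L_t\le\frac{\gamma\eta\beta}{\sqrt{1-\eta^2}\,(1-\beta)^{3/2}}+\frac{\omega\eta\beta}{(1-\beta)^2}.
$$

*(ii) For fixed $\beta$,*

$$
\lim_{\eta\to0}\frac{L_\infty}{\eta}=\gamma A(\beta)+\frac{\omega\beta}{(1-\beta)^2}.
$$

*(iii) If $\omega>0$, then*

$$
(1-\beta)L_\infty\ge1-\frac{1-\beta}{\omega\beta\eta}.
$$

For instance, take $\eta=(1-\beta)^{3/4}$ and let $\beta\to1$. By (i), maximin loses a vanishing fraction of the largest possible reward $B_\infty$. By (iii), a DM with any fixed $\alpha<1$ can lose a fraction that tends to one. The following example shows the mechanism behind the quadratic term.

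**Example 1** *(Endless job search).* Let $t=\infty$ and let $n$ be even. Half of the states are good matches and half are bad. All $k$ observations are equally likely in every state. *Staying* preserves the state and pays 1 in a good state and 0 in a bad one. *Switching* pays $c$ and draws a new state, uniformly within each class. The new state is good with probability $p=(1-\eta)/2$ under the true model and $p+\eta$ under the only other model. This cloud is $\mathcal E^{\rm rel}_\eta$-tight, and it is $\epsilon$-tight with $\epsilon=2\eta/(kn)$.

Let $c=p-(1-\alpha)\beta\eta B_\infty$, with $\eta$ small enough that $c\ge0$. If $q$ is the probability of a good state, then $V_\infty(q)=B_\infty\max\{q,p\}$ solves (3). Indeed, staying has utility $q+\beta B_\infty\max\{q,p\}$, and switching has utility

$$
c+\beta B_\infty\big(p+(1-\alpha)\eta\big)=pB_\infty .
$$

Now raise $c$ slightly. Then $V_\infty(p)>pB_\infty$, so the utility $p+\beta V_\infty(p)$ of staying is strictly below $V_\infty(p)$. Starting from $p$, the DM switches, returns to belief $p$, and keeps switching forever. Staying would have earned $pB_\infty$. His loss is at least $(p-c)B_\infty$, which is arbitrarily close to $(1-\alpha)\beta\eta/(1-\beta)^2$.

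## 5. Performance guarantee without the true model

In this section $I$ is the α-maximin criterion. We consider an updating rule that uses only the cloud and the observed history.

**Definition 3** *(Optimistic updating).* At belief $\pi$ with $\tau$ periods to go, the DM takes an $H^\alpha$ action $a$. He then applies Bayes' rule under a model $\overline m$ that maximizes $h_{\tau-1}(\pi,a,\cdot)$. If the observation is impossible under $\overline m$, he continues from an arbitrary belief. We denote his expected reward under the true model $m$ by $\widehat V_t^{m,\alpha}(\pi)$.

Under this rule, the effect of optimism is limited by a product experiment, just as the effect of pessimism is.

**Lemma 5** *(Effect of optimistic updating).* *In an $\mathcal E$-tight APOMDP, for every $m$ and $\pi$ there is a schedule $\phi'$ with $N_0(\phi')\ge V_t(\pi)$ and $N_1(\phi')\le\widehat V_t^{m,\alpha}(\pi)$.*

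Maximizing over pairs of schedules, define

$$
\widehat L_t(\mathcal E;\alpha)=\max\big\{N_0(\phi)-N_1(\phi'):\ N_\alpha(\phi)\le N_0(\phi')\big\}. \tag{7}
$$

A *deterministic implementation* of $H^\alpha$ is any deterministic rule that maps observed histories to actions, does not depend on which model is true, and begins with an $H^\alpha$ action. This includes $H^\alpha$ with any deterministic method of updating beliefs and breaking ties from the cloud and the history.

**Theorem 4** *(Exact loss of the best implementation).* *Fix $\alpha,\beta,t$ and a symmetric experiment $\mathcal E$.*

*(i) In every $\mathcal E$-tight APOMDP, $V_t^m(\pi)-\widehat V_t^{m,\alpha}(\pi)\le\widehat L_t(\mathcal E;\alpha)$ for all $m$ and $\pi$.*

*(ii) For every $\ell<\widehat L_t(\mathcal E;\alpha)$, there are a finite $\mathcal E$-tight APOMDP and a prior for which every deterministic implementation of $H^\alpha$ loses more than $\ell$ under some model. The size of the cloud is not fixed in advance.*

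*(iii) We have $\widehat L_t(\mathcal E;\alpha)\le\Theta_t(\alpha)+\Theta_t(1)$. Moreover,*

$$
\widehat L_t(\mathcal E^{\rm abs}_\delta;\alpha)=\min\{B_t,\ \Phi_t(\alpha\delta)+\Phi_t(\delta)\},
$$

$$
\widehat L_t(\mathcal E^{\rm rel}_\eta;\alpha)\le\frac{(1+\alpha)\eta\beta}{\sqrt{1-\eta^2}\,(1-\beta)^{3/2}},\qquad \lim_{\eta\to0}\frac{\widehat L_\infty(\mathcal E^{\rm rel}_\eta;\alpha)}{\eta}=(1+\alpha)A(\beta).
$$

**Remark 1** *(The role of hidden states).* Suppose the observation equals the new state under every model, and the DM adopts the corresponding point belief even after an unexpected observation. The two updating rules then coincide, so Theorem 4 also bounds the loss studied in Section 4. Hence the quadratic growth of the α-maximin loss under relative errors requires hidden states.

## 6. Application: choosing an ambiguity criterion

To compare criteria, we first identify the loss that no deterministic rule can avoid.

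**Proposition 1** *(Unavoidable loss).* *For every $\ell<\Theta_t(1)$, there are an $\mathcal E$-tight APOMDP with two models and a prior for which each first action causes a loss above $\ell$ under one of the models, whatever is done afterward. Furthermore,*

$$
L_t(\mathcal E;1,0)=\widehat L_t(\mathcal E;0)=\Theta_t(1).
$$

Thus, maximin with true-model updating and maximax with optimistic updating both attain the best deterministic guarantee. Under absolute errors, that guarantee is $\Phi_t(\delta)$. The next result determines which criteria match it under true-model updating.

**Proposition 2** *(Characterizations by reward loss).* *For a criterion $I$, let $\overline L(\delta)=\max_mL_t(\mathcal E^{\rm abs}_\delta;\gamma_m,\omega_m)$.*

*(i) For $t\ge2$,*

$$
\lim_{\delta\to0}\frac{\overline L(\delta)}{\Phi_t(\delta)}=\max_m(\gamma_m+\omega_m)\ge1.
$$

*The limit equals one if, and only if, $I$ is α-maximin for some $\alpha$.*

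*(ii) For $t\ge3$ and $0<\delta<1$, we have $\overline L(\delta)=\Phi_t(\delta)$ if, and only if, $I$ is maximin.*

*(iii) The quadratic term in Theorem 3(ii) vanishes for every true index if, and only if, $I$ is maximin.*

Part (i) gives a performance-based reason for using the α-maximin family. Part (ii) concerns worst cases, so it is compatible with the numerical example of Saghafian (2018), in which an intermediate $\alpha$ has the smallest average loss.

## 7. Concluding remarks

We have determined the worst-case reward loss of recursive ambiguity criteria in finite discounted APOMDPs, with tightness measured by a symmetric experiment. The best pessimism level depends on how beliefs are formed. Full pessimism attains the best deterministic guarantee when the correct posterior is supplied, and full optimism attains it under optimistic updating.

Our exact formulas take the supremum over all finite state spaces. Apart from the case in Corollary 2, we have not determined the exact loss for a prescribed number of states. The lower bounds in Theorem 4 and Proposition 1 concern deterministic rules, and the gain from randomization is a further question.

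## Appendix A. Proofs

We use two elementary facts repeatedly.

*Separation.* Let $Z\subset\mathbb R^2$ be nonempty, compact, and convex. Suppose that

$$
pv-p'v'\le\max_{(z,z')\in Z}(pz-p'z')\qquad\text{for all }p,p'\ge0.
$$

Then $Z$ contains a point with $z\ge v$ and $z'\le v'$. Otherwise, a line strictly separating $Z$ from this closed quadrant would violate the inequality. Note that the set of pairs $(N_0(\phi),N_\theta(\phi))$ is compact and convex, also when $t=\infty$.

*Composition.* For $x,x'\in\mathbb R_+^n$, let

$$
D_\tau^\theta(x,x')=\sum_{s<\tau}\beta^s\sum_i\sum_{y\in Y^s}\big(x_i\mu^s(y)-x_i'\mu_\theta^s(y)\big)^+.
$$

For a belief $\pi$ and $p,p'\ge0$, termwise maximization gives

$$
D_t^\theta(p\pi,p'\pi)=\max_\phi\{pN_0(\phi)-p'N_\theta(\phi)\}. \tag{A.1}
$$

Let $\Gamma_i(j,z\mid y)$ be distributions over pairs $(j,z)$, with $z$ in a finite set, and put

$$
x^z_j=\sum_{i,y}x_i\mu(y)\Gamma_i(j,z\mid y),\qquad x'^{\,z}_j=\sum_{i,y}x'_i\mu_\theta(y)\Gamma_i(j,z\mid y).
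$$

Then, for $g\in[0,1]^n$ and $\tau\ge1$,

$$
(x-x')g+\beta\sum_zD^\theta_{\tau-1}(x^z,x'^{\,z})\le D^\theta_\tau(x,x'). \tag{A.2}
$$

Indeed, $(x-x')g$ is at most the term $s=0$ on the right. In the remaining terms, use subadditivity to move the sum over $(i,y)$ outside the positive part, and then sum $\Gamma_i$ over $(j,z)$. This gives the terms $s\ge1$.

**Proof of Lemma 1.** (i) A garbling gives $K-K'=\delta\big(\Lambda(\cdot\mid1)-\Lambda(\cdot\mid-1)\big)$, so $d(K,K')\le\delta$. Conversely, if $d(K,K')\le\delta$, the entrywise minimum of $K$ and $K'$ has mass at least $1-\delta$. It therefore dominates $(1-\delta)\Lambda(\cdot\mid0)$ for some distribution $\Lambda(\cdot\mid0)$. Subtract this part from $K$ and $K'$ and divide by $\delta$ to obtain $\Lambda(\cdot\mid1)$ and $\Lambda(\cdot\mid-1)$.

(ii) The garbling equations have the unique solution

$$
\Lambda(\cdot\mid\pm1)=\frac{K+K'}2\pm\frac{K-K'}{2\eta}.
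$$

Both vectors have mass one. They are nonnegative exactly under the stated condition. ∎

**Proof of Lemma 2.** Write $\gamma=\gamma_m$. We show by induction on finite $\tau$ that

$$
V_\tau^m(x)-V_\tau(x')\le D_\tau^\gamma(x,x')\qquad\text{for all }x,x'\in\mathbb R^n_+. \tag{A.3}
$$

The case $\tau=0$ is trivial. Let $a$ be optimal for $V_\tau^m(x)$, let $\underline m$ minimize $h_{\tau-1}(x',a,\cdot)$, and let $\Lambda$ be a garbling for $(m,\underline m)$ under $a$. Put $\kappa_1(y)=\gamma\nu(y)/\mu_\gamma(y)$, with $0/0=0$, and $\kappa_0=1-\kappa_1$. Then $\mu_\gamma\kappa_1=\gamma\nu$ and $\mu_\gamma\kappa_0=(1-\gamma)\mu$.

Apply the composition construction with $\theta=\gamma$, with $z=(b,o)$ for $b\in\{0,1\}$, and with $\Gamma_i(j,b,o\mid y)=\kappa_b(y)\Lambda_i(j,o\mid y)$. It gives

$$
x^{0,o}+x^{1,o}=xK_m^{a,o},\qquad x'^{\,0,o}=(1-\gamma)x'K_m^{a,o},\qquad x'^{\,1,o}=\gamma x'K_{\underline m}^{a,o}.
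$$

The function $V^m_{\tau-1}$ is a maximum of linear functions, one for each history-dependent policy, and is thus subadditive. Therefore

$$
V_\tau^m(x)\le xg^a+\beta\sum_{b,o}V^m_{\tau-1}(x^{b,o}).
$$

By (3), the left inequality in (4), and homogeneity,

$$
V_\tau(x')\ge x'g^a+\beta\sum_{b,o}V_{\tau-1}(x'^{\,b,o}).
$$

Subtracting and applying the induction hypothesis and (A.2) proves (A.3). It extends to $\tau=\infty$ by taking limits. Now take $\tau=t$, $x=p\pi$, and $x'=p'\pi$, and apply (A.1) and separation. ∎

**Proof of Lemma 3.** For $h,h'\in\mathbb R^{\mathscr M}$ and $p,p'\ge0$,

$$
pI(h')-p'I(h)=I(ph')-I(p'h)\le\max_m(ph'_m-p'h_m).
$$

By separation, there is a probability vector $q$ on $\mathscr M$ with

$$
q\cdot h'\ge I(h'),\qquad q\cdot h\le I(h). \tag{A.4}
$$

We use induction on finite $\tau$, starting with $u=0$. Let $a$ attain $V_\tau(x')$. For each $(m,o)$, let $u_{m,o}$ be the vector that the induction hypothesis gives for the pair $(xK_m^{a,o},x'K_m^{a,o})$. Then $u_m=\sum_oK_m^{a,o}u_{m,o}$ lies in $[0,B_{\tau-1}]^n$, and

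$$
xu_m\le h_{\tau-1}(x,a,m),\qquad x'u_m\ge h_{\tau-1}(x',a,m).
$$

Choose $q$ as in (A.4) for $h=h_{\tau-1}(x,a,\cdot)$ and $h'=h_{\tau-1}(x',a,\cdot)$. The vector $u=g^a+\beta\sum_mq_mu_m$ lies in $[0,B_\tau]^n$ and satisfies

$$
xu\le xg^a+\beta I(h)\le V_\tau(x),\qquad x'u\ge x'g^a+\beta I(h')=V_\tau(x').
$$

For $\tau=\infty$, take a limit point of these vectors. ∎

**Proof of Lemma 4.** Write $h=h_\tau(\pi,a,\cdot)$. Let $\overline m$ maximize $h$, and let $\Lambda$ be a garbling for $(m,\overline m)$ under $a$. For each $o$, Lemma 3 gives a vector $u_o$ for the pair $(\pi K_m^{a,o},\pi K_{\overline m}^{a,o})$. Set

$$
\psi(y)=\sum_{i,j,o}\pi_i\Lambda_i(j,o\mid y)\,u_o(j)\in[0,B_\tau].
$$

Then $\mu[\psi]\le h_m$ and $\nu[\psi]\ge\max h$. Since $h_m\le B_\tau$, we can raise $\psi$ toward the constant $B_\tau$ until $\mu[\psi]=h_m$. This preserves $\nu[\psi]\ge\max h$. The right inequality in (4) completes the proof. ∎

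**Proof of Theorem 1.** Write $\gamma=\gamma_m$ and $\omega=\omega_m$.

(i) Run $H^I$ under $m$, and let $\pi_s$ and $a_s$ be the belief and action after $s$ periods. Put

$$
c_s=\mathbb E[\pi_sg^{a_s}],\qquad v_s=\mathbb E[V_{t-s}(\pi_s)].
$$

Since $\pi_s$ is the true posterior, $V_t^{m,H^I}(\pi)=\sum_{s<t}\beta^sc_s$ and $\mathbb E[h_{t-s-1}(\pi_s,a_s,m)]=v_{s+1}$.

Apply Lemma 4 with $\tau=t-s-1$ at each of the finitely many histories of length $s$. Let $\psi_{s+1}$ be the expectation of the resulting functions. Because $a_s$ attains the maximum in (3),

$$
\mu[\psi_{s+1}]=v_{s+1},\qquad v_s\le c_s+\beta\mu_\omega[\psi_{s+1}].
$$

Take $\phi$ from Lemma 2, so that $N_\gamma(\phi)\le v_0$. Then $(\phi,c,\psi)$ is feasible for (5), and its objective is at least the loss.

(ii) *Step 1: preparing a solution.* We modify an optimal solution of (5) in four ways.

(a) If $t<\infty$, let $T=t$. Otherwise, choose a large integer $T$, set $\phi_s=0$ and $c_s=1$ for $s\ge T$, and set $\psi_s=B_\infty$ for $s>T$. The solution remains feasible, and its objective falls by at most $2\beta^TB_\infty$.

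(b) Whenever $\nu[\psi_s]<\mu[\psi_s]$, replace $\psi_s$ by the constant $\mu[\psi_s]$. This preserves feasibility and ensures that $\nu[\psi_s]\ge\mu[\psi_s]$ for all $s$.

(c) On words of length $s<T$, replace $\phi$ by a Neyman–Pearson schedule $\tilde\phi$. Set $\tilde\phi_s(y)=0$ if $\mu^s(y)=0$. Otherwise set it to $1$, $\chi$, or $0$ according as $\mu_\gamma^s(y)/\mu^s(y)$ is below, equal to, or above $\lambda$. Choose $\lambda\ge0$ and $\chi\in[0,1]$, common to all $s$, so that $N_0(\tilde\phi)=N_0(\phi)$. Since $(\tilde\phi_s-\phi_s)(\mu_\gamma^s-\lambda\mu^s)\le0$ pointwise, we have $N_\gamma(\tilde\phi)\le N_\gamma(\phi)$.

Let $f$ be obtained from some $\tilde\phi_s$ by fixing all letters but one. Then $f(y)\ge f(y')$ whenever $\mu(y)>\nu(y)$ and $\mu(y')<\nu(y')$. Hence

$$
\mu[f]\ge\nu[f]. \tag{A.5}
$$

(d) Multiply all variables by $1-\zeta$ and add $\zeta$ to each $c_s$, where $\zeta>0$ is small. All constraints become strict, and the properties obtained in (b) and (c) persist.

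Call the result $(\phi,c,\psi)$. Its objective can be made arbitrarily close to $L_t(\mathcal E;\gamma,\omega)$.

*Step 2: the APOMDP.* There is one observation. A *fresh letter* has law $\mu$ under model $m$ and law $\nu$ under every other model. The states are a known initial state, the words $y\in Y^s$ for $1\le s\le T$, the offers $(s,y)$ for $1\le s\le T$ and $y\in Y$, and finitely many absorbing states $\langle z\rangle$ that pay $z$ per period.

- In the initial state, action 1 pays $\phi_0$ and leads to a word consisting of one fresh letter. Action 2 pays $c_0$ and leads to an offer $(1,y)$ with $y$ fresh.
- At a word $y$ of length $s<T$, both actions pay $\phi_s(y)$ and append a fresh letter. Words of length $T$ are absorbing and pay zero.
- At an offer $(s,y)$, action 1 pays $z=\psi_s(y)/B_{t-s}$, with $0/0=0$, and leads to $\langle z\rangle$. If $s<T$, action 2 pays $c_s$ and leads to $(s+1,y')$ with $y'$ fresh. If $s=T$, it pays 1 and leads to $\langle1\rangle$.

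For any two models, corresponding transition rows are either equal or are images of $(\mu,\nu)$ or $(\nu,\mu)$ under a common map. Since $\mathcal E$ is symmetric, the APOMDP is $\mathcal E$-tight.

*Step 3: the utility of action 1.* Define $w_T=0$ and

$$
w_s(y)=\phi_s(y)+\beta\mu_\gamma[w_{s+1}(y,\cdot)]\qquad(y\in Y^s,\ 0\le s<T).
$$

Each $w_{s+1}(y,\cdot)$ is a nonnegative combination of functions that satisfy (A.5), so it satisfies (A.5) too.

We claim that a belief $x$ on words of length $s$ has value $V_{t-s}(x)=\sum_yx(y)w_s(y)$. This is clear for $s=T$. If it holds for $s+1$, then the continuation values at level $s$ are equal under all models other than $m$, and by (A.5) they are at most the value under $m$. The left inequality in (4) is therefore an equality, which proves the claim for $s$. The same step at the initial state shows that action 1 has utility $w_0=N_\gamma(\phi)$.

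*Step 4: the policy always takes action 2.* Consider a belief on offers of level $s<t$. The utility of action 1 is the expectation of $\psi_s$ under that belief.

For $s<T$, and also at the initial state with $s=0$, consider action 2. Its continuation value is at least $\mu[\psi_{s+1}]$ under $m$, and at least $\nu[\psi_{s+1}]$ under every other model. By monotonicity, (b), and the equality case on the right of (4), its utility is at least

$$
c_s+\beta\mu_\omega[\psi_{s+1}].
$$

The same bound holds if $s=T<t$, because the utility is then $B_\infty$.

The first strict constraint now forces action 2 in the initial state. Under true-model updating, the letter in each later offer has law $\mu$, so the remaining strict constraints force action 2 there as well. The policy earns $\sum_{s<t}\beta^sc_s$. Taking action 1 initially earns $N_0(\phi)$ under $m$. The loss is therefore at least the objective of $(\phi,c,\psi)$. ∎

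**Proof of Corollary 1.** Multiply the constraint for $s$ by $\beta^s$, sum over $s$, and add the first constraint. Every feasible point then satisfies

$$
N_0(\phi)-\sum_{s<t}\beta^sc_s\le N_0(\phi)-N_\gamma(\phi)+\omega\sum_{1\le s<t}\beta^s\big(\nu[\psi_s]-\mu[\psi_s]\big), \tag{A.6}
$$

with equality if all constraints bind. Now use $\nu[\psi_s]-\mu[\psi_s]\le d(\mu,\nu)B_{t-s}$. ∎

**Proof of Theorem 2.** On the support of $\mu^s$, we have $\mu_\gamma^s\le\mu^s$, and $\mu_\gamma^s$ gives this support mass $(1-\gamma\delta)^s$. Hence $\Theta_t(\gamma)=\Phi_t(\gamma\delta)$ for every $\gamma\in[0,1]$.

*Upper bound.* For a feasible point and $s<t$, let

$$
v_s=c_s+\beta\mu_\omega[\psi_{s+1}],\qquad z_s=\sum_{s\le\tau<t}\beta^{\tau-s}c_\tau,
$$

and let $v_t=z_t=0$ if $t<\infty$. We have $\mu[\psi_{s+1}]\le v_{s+1}$ and

$$
\nu[\psi_{s+1}]\le\min\{v_{s+1}+\delta B_{t-s-1},\ B_{t-s-1}\}.
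$$

Since $z_{s+1}\ge0$, it follows that $v_s-z_s\le G_{t-s-1}(v_{s+1}-z_{s+1})$.

For finite $t$, backward induction gives $v_0-z_0\le\Psi_t$. For $t=\infty$, the finite number $\bar v=\sup_s(v_s-z_s)$ satisfies $\bar v\le G_\infty(\bar v)$, so $\bar v\le\Psi_\infty$. In both cases,

$$
N_0(\phi)-z_0\le\Phi_t(\gamma\delta)+N_\gamma(\phi)-z_0\le\Phi_t(\gamma\delta)+\Psi_t.
$$

The objective is also at most $B_t$.

*An auxiliary inequality.* For $0\le v\le B$,

$$
\min\{v+\delta B,B\}-\big((1-\delta)v+\delta B\big)=\min\{\delta v,\ (1-\delta)(B-v)\}\ge0. \tag{A.7}
$$

By induction, $0\le\Psi_{\tau+1}\le\beta B_\tau$. Also, $\Phi_{\tau+1}(z)=\beta[(1-z)\Phi_\tau(z)+zB_\tau]$. Together with (A.7), another induction gives $\Psi_\tau\ge\Phi_\tau(\omega\delta)$, and this passes to $\tau=\infty$. Since $\Phi_t$ is concave on $[0,1]$ and vanishes at zero,

$$
\Phi_t(\gamma\delta)+\Psi_t\ge\Phi_t(\gamma\delta)+\Phi_t(\omega\delta)\ge(\gamma+\omega)\Phi_t(\delta)\ge\Phi_t(\delta). \tag{A.8}
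$$

*Attainment.* Take $c_s=0$ and $\psi_s(-1)=B_{t-s}$. Starting from zero, raise first $\psi_s(0)$ and then $\psi_s(1)$ toward $B_{t-s}$, stopping when $\mu[\psi_s]=\Psi_{t-s}$. Then

$$
\nu[\psi_s]=\min\{\Psi_{t-s}+\delta B_{t-s},\ B_{t-s}\}.
$$

All constraints with $s\ge1$ bind, and the first constraint reads $N_\gamma(\phi)\le\Psi_t$.

Let $\phi_s$ be zero on words that contain $-1$, a constant $\chi$ on words consisting only of zeros (including the empty word), and one on all other words. Then $N_0(\phi)-N_\gamma(\phi)=\Phi_t(\gamma\delta)$. As $\chi$ ranges over $[0,1]$, $N_0(\phi)$ covers $[\Phi_t(\delta),B_t]$. By (A.8), we can choose $\chi$ so that $N_0(\phi)=\min\{B_t,\Phi_t(\gamma\delta)+\Psi_t\}$. This point is feasible and attains the bound. ∎

**Proof of Corollary 2.** Rescaling the rewards and applying Lemma 1 and Theorem 1 gives the left side of (6). Since $\Phi_t(z)\le zC_t$, Corollary 1 bounds it by $2\bar g\delta C_t$. Now (6) follows from $C_t\le\beta B_t/(1-\beta)$.

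If $\bar\xi=kn\epsilon$, the right side of (6) is (1) multiplied by $(1-\beta)/(3(3-\beta))$. Otherwise, (1) equals $9\beta B_t\bar g/(1-\beta)$. In that case we use $\Phi_t,\Psi_t\le\beta B_t$, which bounds the left side of (6) by $4\beta B_t\bar g$. Both ratios are below $(1-\beta)/2$.

For sharpness, take Example 1 with $\alpha=0$ and $\eta=kn\epsilon/2$, and rescale its rewards to $[-\bar g,\bar g]$. ∎

**Proof of Theorem 3.** (i) Under $\mathbb E_z$, let $y_1,y_2,\dots$ be independent signs with mean $z$, and put $S_s=y_1+\dots+y_s$. The laws $\mu$ and $\mu_\gamma$ have means $\eta$ and $(1-2\gamma)\eta$. For $f:Y^s\to[0,1]$ and $|z|\le\eta$,

$$
\Big|\frac{d}{dz}\mathbb E_zf\Big|=\frac{\big|\mathbb E_z[(f-\tfrac12)(S_s-sz)]\big|}{1-z^2}\le\frac{\sqrt s}{2\sqrt{1-\eta^2}}.
$$

Integrating over an interval of length $2\gamma\eta$ gives

$$
d(\mu^s,\mu_\gamma^s)\le\gamma\eta\sqrt{s/(1-\eta^2)}. \tag{A.9}
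$$

By Cauchy–Schwarz, $\sum_{s\ge1}\beta^s\sqrt s\le\beta(1-\beta)^{-3/2}$. Since $d(\mu,\nu)=\eta$, Corollary 1 gives (i).

(ii) For fixed $s$, as $\eta\to0$,

$$
\mu^s(y)-\mu_\gamma^s(y)=2^{1-s}\gamma\eta\,S_s(y)+O(\eta^2).
$$

Let $\phi$ be the majority schedule, equal to $1$, $1/2$, or $0$ according as $S_s$ is positive, zero, or negative. Both $d(\mu^s,\mu^s_\gamma)/\eta$ and $(\mu^s[\phi_s]-\mu_\gamma^s[\phi_s])/\eta$ tend to $\gamma\mathbb E_0|S_s|$.

For the symmetric random walk, $\mathbb E_0|S_{s+1}|-\mathbb E_0|S_s|=\Pr(S_s=0)$ and $\sum_s\beta^s\Pr(S_s=0)=(1-\beta^2)^{-1/2}$. Hence $\sum_s\beta^s\mathbb E_0|S_s|=A(\beta)$. By (A.9) and dominated convergence,

$$
\frac{\Theta_\infty(\gamma)}\eta\to\gamma A(\beta),\qquad \frac{N_0(\phi)-N_\gamma(\phi)}\eta\to\gamma A(\beta). \tag{A.10}
$$

Corollary 1 now gives the required upper limit.

For the lower limit, use this $\phi$, set $\psi_s(-1)=B_\infty$ and $\psi_s(1)=0$, and define the $c_s$ by making all constraints bind. For $s\ge1$, this gives $c_s=(1-\eta)/2-\beta\omega\eta B_\infty$. Also, $c_0\to B_\infty/2-\beta B_\infty/2=1/2$. The point is thus feasible for small $\eta$. By the equality case of (A.6), its objective is $N_0(\phi)-N_\gamma(\phi)+\omega\eta C_\infty$, and (A.10) applies.

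(iii) Let $\kappa=(1-\beta)/(\omega\beta\eta)$. We may assume $\kappa<1$, since $L_\infty\ge0$. For all $s$, take $c_s=0$, $\psi_s(-1)=B_\infty$, and $\psi_s(1)=(1-\kappa)B_\infty$. The number $v=\mu[\psi_s]$ lies in $[(1-\kappa)B_\infty,B_\infty]$, and

$$
\beta\mu_\omega[\psi_s]=\beta v+\beta\omega\eta\kappa B_\infty=\beta v+(1-\beta)B_\infty\ge v.
$$

With the constant schedule $\phi_s=v/B_\infty$, this point is feasible and has objective $v$. ∎

**Proof of Lemma 5.** Let $J_t(x,x')$ be the expected reward under $m$ when the DM starts optimistic updating from belief $x/|x|$ and the state has the unnormalized law $x'$. If $x=0$, he may start from any belief. We prove by induction on finite $\tau$, for all $t\ge\tau$, that

$$
V_t(x)-J_t(x,x')\le D^1_\tau(x,x')+\beta^\tau B_{t-\tau}|x|. \tag{A.11}
$$

Since $J_t\ge0$, this holds if $\tau=0$ or $x=0$. Otherwise, let $a$ and $\overline m$ be the DM's choices. Because $I(h)\le\max h$,

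$$
V_t(x)\le xg^a+\beta\sum_oV_{t-1}(xK^{a,o}_{\overline m}).
$$

By the definition of optimistic updating,

$$
J_t(x,x')=x'g^a+\beta\sum_oJ_{t-1}(xK^{a,o}_{\overline m},\,x'K_m^{a,o}).
$$

Subtract and apply the induction hypothesis, noting that $\sum_o|xK^{a,o}_{\overline m}|=|x|$. Then apply (A.2) with $\theta=1$, $z=o$, and $\Gamma$ a garbling for $(\overline m,m)$ under $a$. This proves (A.11).

Take $\tau=t$ if $t$ is finite, and let $\tau\to\infty$ otherwise. With $x=p\pi$ and $x'=p'\pi$, we obtain

$$
pV_t(\pi)-p'\widehat V_t^{m,\alpha}(\pi)\le D_t^1(p\pi,p'\pi).
$$

The lemma follows from (A.1) and separation. ∎

**Proof of Theorem 4.** (i) Take $\phi$ from Lemma 2 and $\phi'$ from Lemma 5. Then $N_\alpha(\phi)\le V_t(\pi)\le N_0(\phi')$, so the pair is feasible for (7). Its objective is at least the loss.

(ii) Start with an optimal pair in (7). If $t<\infty$, let $T=t$. Otherwise choose $T$ large and set $\phi_s=0$ and $\phi_s'=1$ for $s\ge T$. Apply Step 1(c) of the proof of Theorem 1 to $\phi$, with $\gamma=\alpha$. Then replace $\phi$ by $(1-\zeta)\phi$ and $\phi'$ by $(1-\zeta)\phi'+\zeta$. For suitable $T$ and $\zeta>0$,

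$$
N_\alpha(\phi)<N_0(\phi'),\qquad N_0(\phi)-N_1(\phi')>\ell.
$$

There is one observation, and the models are indexed by $b=(b_0,\dots,b_T)\in\{0,1\}^{T+1}$. In the known initial state, action 1 pays $\phi_0$ and enters the word states of Theorem 1, where letters now have law $\mu_{b_0}$.

Action 2 pays $\phi'_0$ and enters a second copy of the word states, in which the $s$th letter is drawn from $\mu_{b_s}$. At a word of length $s<T$ in this copy, action 1 keeps the last letter $y$ and action 2 replaces it by $y^*$. The reward is $\phi'_s$ evaluated at the resulting word, to which a new letter is then appended. Words of length $T$ in this copy are absorbing and pay 1. As before, the APOMDP is $\mathcal E$-tight.

In the first copy, (A.5) shows inductively that $\nu$ gives the worst continuation value and $\mu$ the best. The initial utility of action 1 is therefore $N_\alpha(\phi)$, as in Step 3.

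In the second copy, consider the beliefs $\mu^{s-1}\otimes\mu$ and $\mu^{s-1}\otimes\nu$ on words of length $s<T$. From either belief, one of the two actions gives the resulting word the law $\mu^s$. Under every model, the next belief again has one of these two forms. Backward induction from level $T$ shows that both beliefs have value at least

$$
\sum_{s\le\tau<t}\beta^{\tau-s}\mu^\tau[\phi'_\tau].
$$

Hence the initial utility of action 2 is at least $N_0(\phi')$, and every implementation begins with action 2.

With one observation, a deterministic implementation is a fixed sequence of actions. Choose $b_0=0$. For $1\le s<T$, choose $b_s=1$ if the sequence keeps the $s$th letter, and $b_s=0$ otherwise. Under this model the resulting letters are independent with law $\nu$, so the implementation earns $N_1(\phi')$. Taking action 1 initially earns $N_0(\phi)$.

(iii) For a feasible pair,

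$$
N_0(\phi)-N_1(\phi')\le\big(N_0(\phi)-N_\alpha(\phi)\big)+\big(N_0(\phi')-N_1(\phi')\big),
$$

with equality if the constraint binds. This gives the general upper bound. The two specific upper bounds follow from $\Theta_t(\theta)=\Phi_t(\theta\delta)$, from $\widehat L_t\le B_t$, and from (A.9).

For absolute errors, use the schedules from the attainment step of Theorem 2. Take $\phi'$ with $\chi=0$, so that $N_0(\phi')=\Phi_t(\delta)$ and $N_1(\phi')=0$. Take $\phi$ with $N_0(\phi)=\min\{B_t,\Phi_t(\alpha\delta)+\Phi_t(\delta)\}$. This pair is feasible and attains the bound.

For relative errors and $t=\infty$, let $\phi$ be the majority schedule. Obtain $\phi'$ from $\phi$ by subtracting $N_0(\phi)-N_\alpha(\phi)$ from $\phi_0=1/2$. For small $\eta$, this is a schedule and the constraint binds. Applying (A.10) with $\gamma=\alpha$ and with $\gamma=1$ gives matching upper and lower limits. ∎

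**Proof of Proposition 1.** Choose $T$ and a schedule that vanishes for $s\ge T$, with $N_0(\phi)-N_1(\phi)>\ell$. Let action $a\in\{1,2\}$ pay $\phi_0$ and lead from the initial state into copy $a$ of the word states of Theorem 1. Under model $m\in\{1,2\}$, letters have law $\mu$ in copy $m$ and law $\nu$ in the other copy. Later actions have no effect. Each first action thus loses $N_0(\phi)-N_1(\phi)$ under one of the models.

By Theorems 1(i) and 4(i), both $L_t(\mathcal E;1,0)$ and $\widehat L_t(\mathcal E;0)$ are therefore at least $\Theta_t(1)$. Corollary 1 and Theorem 4(iii) give the reverse inequalities. ∎

**Proof of Proposition 2.** (i) We have

$$
\gamma_m+\omega_m=1+I(\mathbf 1-e_m)-I(e_m),\qquad I(\mathbf 1-e_m)\ge I(e_{m'})\quad(m'\ne m).
$$

Choosing $m$ to minimize $I(e_m)$ shows that $\sigma=\max_m(\gamma_m+\omega_m)\ge1$. Corollary 1, together with Theorem 2 and (A.8) at an index attaining $\sigma$, gives

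$$
\min\{B_t,\ \sigma\Phi_t(\delta)\}\le\overline L(\delta)\le\sigma\delta C_t .
$$

The limit follows because $\Phi_t(\delta)/\delta\to C_t>0$.

An α-maximin criterion has $\sigma=1$. Conversely, if $\sigma=1$, then $I(e_m)\ge I(\mathbf 1-e_m)\ge I(e_{m'})$ for all $m\ne m'$. All these numbers therefore have a common value, which we call $1-\alpha$. If $h$ has maximum 1 at $m$ and minimum 0 at $m'$, then $e_m\le h\le\mathbf 1-e_{m'}$, so $I(h)=1-\alpha$. By Definition 1, $I$ is α-maximin.

(ii) Maximin attains $\Phi_t(\delta)$ by Proposition 1. By the proof of (i), any other criterion has an index with $\gamma_m+\omega_m\ge1$ and $\omega_m>0$. At this index, $t\ge3$ implies $0<\Psi_{t-1}<B_{t-1}$. Thus (A.7) is strict at $v=\Psi_{t-1}$ and $B=B_{t-1}$, which gives $\Psi_t>\Phi_t(\omega_m\delta)$. Since also $B_t>\Phi_t(\delta)$, Theorem 2 and (A.8) yield $\overline L(\delta)>\Phi_t(\delta)$.

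(iii) If $\omega_m=0$ for all $m$, then (4) gives $I(h)\le\min h$. Every criterion satisfies $I(h)\ge\min h$, so $I$ is maximin. The converse is immediate. ∎
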